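# A Short Proof of Graph Recovery for the Functional Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional graphical lasso (fglasso) estimates a conditional dependence network among $p$ random functions from their principal component scores. Qiao, Guo and James (2019) proved that it recovers the true network with high probability. Their argument constructs an oracle estimator, locates it by Brouwer's fixed point theorem and controls a matrix Taylor remainder. We give a self-contained proof that needs none of these steps. The error of the fglasso satisfies an exact linear equation, and the optimality condition already shows that the coefficients of this equation are close to their population values. One linear projection then identifies the support. We obtain the theorem with its original sample size requirement and probability bound, and show that two of its four regularity conditions can be dropped.

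*Some key words:* Functional data; Graphical lasso; Irrepresentable condition; Model selection consistency; Resolvent identity.

## 1 Introduction

A functional graphical model joins two of $p$ random functions by an edge when they remain dependent after conditioning on the others. Qiao, Guo and James (2019), henceforth QGJ, estimate this network by reducing each function to $M$ principal component scores and maximizing a Gaussian log-likelihood with a group penalty. Their main result, Theorem 2, states that the estimated edge set equals the true one with high probability, even when $p$ exceeds the sample size $n$.

The standard route to such results is the primal-dual witness method of Ravikumar et al. (2011). One introduces a second log-determinant problem, restricted to the true graph, and expands the inverse of its solution in a Neumann series. Brouwer's theorem places this solution near the truth, and a feasibility check shows that it also solves the original problem. QGJ adapt the method to blocks, truncation bias and estimated scores, using thirteen lemmas in all. Later work includes a general witness argument for smooth losses (Li et al., 2015), whose sample size depends on the number of edges rather than the maximum degree, and a refinement for atomic norm penalties (Graczyk et al., 2025). For functional data, Moysidis and Li (2021) give guarantees for several graphs jointly, and Waghmare et al. (2023) for a different estimator that avoids truncation. We know of no earlier proof of QGJ's theorem, or of its scalar counterpart, that dispenses with a restricted nonlinear problem.

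In this paper we work with the estimator itself. Let $\boldsymbol\Theta^*$ and $\widehat{\boldsymbol\Theta}$ be the true and estimated precision matrices, with inverses $\boldsymbol\Sigma^*$ and $\widehat{\boldsymbol\Sigma}$. Then

$$\boldsymbol\Sigma^*(\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*)\widehat{\boldsymbol\Sigma}=\boldsymbol\Sigma^*-\widehat{\boldsymbol\Sigma}.\tag{1}$$

We hold $\widehat{\boldsymbol\Sigma}$ fixed and read (1) as a linear equation for the error. Its operator, $\mathbf X\mapsto\boldsymbol\Sigma^*\mathbf X\widehat{\boldsymbol\Sigma}$, is automatically positive definite. Moreover, the optimality condition puts $\widehat{\boldsymbol\Sigma}$ blockwise close to $\boldsymbol\Sigma^*$ *before anything is known about the error of* $\widehat{\boldsymbol\Theta}$. On sparse matrices the operator is therefore close to the population Hessian. This removes the circularity that the fixed point theorem is normally needed to break.

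Several ingredients come from earlier work. Identity (1) underlies the D-trace loss for differential networks (Yuan et al., 2017), and the bound on $\widehat{\boldsymbol\Sigma}$ is the dual constraint of Banerjee et al. (2008). Our projection step is a block version of the argument for the linear lasso in Section 6 of van de Geer and Bühlmann (2009). Our contribution is to see that these facts combine to reduce the log-determinant problem to linear algebra. We also prove the required concentration inequality in full, by streamlining known arguments. There we apply the Jensen step of QGJ's Lemma 6 once to a hyperbolic cosine, a test function familiar from Pinelis (1994), and repeat the short eigenfunction argument of Bosq (2000, Lemma 4.3). Guo and Qiao (2023) give related inequalities for dependent curves.

Section 2 defines the model and the estimator, Section 3 states the results, and Section 4 discusses what else the proof yields. Appendix A compares our statement with QGJ's, and Appendix B contains all proofs.

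## 2 Methodology

### 2.1 Functional Graphical Models

Let $(g_{i1},\dots,g_{ip})$, $i=1,\dots,n$, be independent copies of a mean zero Gaussian process $(g_1,\dots,g_p)$ with components in $L^2(\mathcal T)$, and let $V=\{1,\dots,p\}$. The edge set $E$ consists of the ordered pairs $(j,l)$, $j\ne l$, for which $g_j$ and $g_l$ are dependent given the other functions.

Write $K_{jl}(s,t)=\mathrm{Cov}\{g_j(s),g_l(t)\}$, and let $\widehat K_{jl}$ be its centred sample version with divisor $n$. We identify kernels with integral operators and denote the Hilbert–Schmidt norm by $\|\cdot\|_{\mathcal S}$. The eigenpairs of $K_{jj}$ and $\widehat K_{jj}$ are $(\lambda_{jk},\phi_{jk})$ and $(\widehat\lambda_{jk},\widehat\phi_{jk})$. The eigenvalues are listed in decreasing order and followed by zeros if the rank is finite.

Let $\boldsymbol\Sigma^*=(\boldsymbol\Theta^*)^{-1}$ be the covariance matrix of the $Mp$ scores $\langle g_{ij},\phi_{jk}\rangle$, $j\in V$, $k\le M$. Let $\mathbf S$ be the sample covariance matrix of the estimated scores $\langle g_{ij},\widehat\phi_{jk}\rangle$. The $(k,m)$ entries of their $(j,l)$ blocks are

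$$\sigma^*_{jlkm}=\langle\phi_{jk},K_{jl}\phi_{lm}\rangle,\qquad \widehat\sigma_{jlkm}=\langle\widehat\phi_{jk},\widehat K_{jl}\widehat\phi_{lm}\rangle.\tag{2}$$

### 2.2 Functional Graphical Lasso

For $\gamma_n>0$ the fglasso estimator is

$$\widehat{\boldsymbol\Theta}=\underset{\boldsymbol\Theta\succ0}{\operatorname{argmax}}\Big\{\log\det\boldsymbol\Theta-\operatorname{trace}(\mathbf S\boldsymbol\Theta)-\gamma_n\sum_{j\ne l}\|\boldsymbol\Theta_{jl}\|_F\Big\},\tag{3}$$

where $\boldsymbol\Theta$ is symmetric with $M\times M$ blocks $\boldsymbol\Theta_{jl}$. The estimated edge set is $\widehat E=\{(j,l):j\ne l,\ \widehat{\boldsymbol\Theta}_{jl}\ne\mathbf 0\}$.

Changing the sign of some $\widehat\phi_{jk}$ conjugates $\mathbf S$ and $\widehat{\boldsymbol\Theta}$ by a diagonal sign matrix and leaves $\widehat E$ unchanged. We therefore take $\langle\widehat\phi_{jk},\phi_{jk}\rangle\ge0$ throughout.

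## 3 Theoretical Properties

Our first condition keeps the part of QGJ's Condition 2 that we need.

**Condition 1** *There are constants $c_0,c_1>0$, $\alpha\ge0$, $\beta>1$ and $\lambda_0\ge1$ such that $M=c_1n^\alpha$ and, for all $j\in V$ and $k\le M$,*

$$\sum_{m\ge1}\lambda_{jm}\le\lambda_0,\qquad \min_{m\ne k}|\lambda_{jk}-\lambda_{jm}|\ge c_0k^{-(1+\beta)}.$$

**Theorem 1** *Assume Condition 1 and put $A=\lambda_0(1+6\lambda_0c_1^{1+\beta}/c_0)$. Take any $0<C_1\le1/(8A^2)$ and $C_2\ge9$. Then for $0<x\le\lambda_0$, $j,l\in V$ and $k,m\le M$,*

$$P\big(|\widehat\sigma_{jlkm}-\sigma^*_{jlkm}|\ge x\big)\le C_2\exp\big\{-C_1n^{1-2\alpha(1+\beta)}x^2\big\}.\tag{4}$$

Since $C_1\le\lambda_0$, this contains QGJ's inequality (18), from which their main theorem takes its two unspecified constants.

For a block matrix, define

$$\|\mathbf X\|_{\max}=\max_{j,l}\|\mathbf X_{jl}\|_F,\qquad \|\mathbf X\|_\infty=\max_j\sum_l\|\mathbf X_{jl}\|_F.$$

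Let $S=E\cup\{(j,j):j\in V\}$. For $J\subseteq V^2$, let $\mathbf X_J$ be $\mathbf X$ with the blocks outside $J$ set to zero. The truncation bias is $\mathbf B^*=\boldsymbol\Theta^*_{S^c}$.

Let $\boldsymbol\Gamma^*=\boldsymbol\Sigma^*\otimes\boldsymbol\Sigma^*$ be the matrix of the map $\mathbf X\mapsto\boldsymbol\Sigma^*\mathbf X\boldsymbol\Sigma^*$ on all $Mp\times Mp$ matrices. It is partitioned into $M^2\times M^2$ blocks whose rows and columns are indexed by $V^2$, and the norms of its submatrices refer to this partition. The next condition is QGJ's Condition 5.

**Condition 2** *For some $\eta\in(0,1]$, $\ \|\boldsymbol\Gamma^*_{S^cS}(\boldsymbol\Gamma^*_{SS})^{-1}\|_\infty\le1-\eta$.*

Finally, let $d$ be the maximum degree of the graph, and set

$$\kappa_\Sigma=\|\boldsymbol\Sigma^*\|_\infty,\quad \kappa_\Gamma=\|(\boldsymbol\Gamma^*_{SS})^{-1}\|_\infty,\quad \kappa_B=\frac{\|\boldsymbol\Sigma^*\mathbf B^*\|_\infty}{\kappa_\Sigma},\quad \Theta^*_{\min}=\min_{(j,l)\in E}\|\boldsymbol\Theta^*_{jl}\|_F.$$

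**Theorem 2** *Assume Conditions 1 and 2, take $C_1,C_2$ as in Theorem 1, and let $\tau>2$. Put $L=\tau\log(Mp)+\log C_2$, $c_\eta=2+16/\eta$ and*

$$\gamma_n=\frac{16c_1}{\eta}\left\{\frac{L}{C_1n^{1-2\alpha(2+\beta)}}\right\}^{1/2}.\tag{5}$$

*Suppose that $\|\mathbf B^*\|_{\max}\le\eta\gamma_n/(16\kappa_\Sigma^2)$ and*

$$n^{1-2\alpha(2+\beta)}>\max\{C_3d^2,\ C_4\Theta_{\min}^{*-2}\}\,L,\tag{6}$$

*where $C_4=(2c_1c_\eta C_1^{-1/2}\kappa_\Gamma)^2$ and, both denominators being positive,*

$$C_3=\left[6c_1c_\eta C_1^{-1/2}\max\left\{\frac{\kappa_\Sigma\kappa_\Gamma}{1-3\kappa_B\kappa_\Sigma},\ \frac{\kappa_\Sigma^3\kappa_\Gamma^2c_\eta}{1-3\kappa_B\kappa_\Sigma^3\kappa_\Gamma c_\eta}\right\}\right]^2.$$

*Then, with probability at least $1-(c_1n^\alpha p)^{2-\tau}$, problem (3) has a unique solution and $\widehat E=E$.*

This is QGJ's Theorem 2 without their Conditions 3 and 4. We also do not require finite dimensional curves or bounded, continuous eigenfunctions. Appendix A records one misprint and two implicit conventions in the original statement.

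## 4 Discussion

We close with two further consequences of the proof.

First, the sample size can be reduced. Requirement (6) is used only through the inequalities

$$\kappa_\Sigma\{\kappa_B+(d+1)\kappa_\Gamma\gamma_n\}\le\eta/16,\qquad 2\kappa_\Gamma\gamma_n<\Theta^*_{\min},\tag{7}$$

so Theorem 2 holds with (7) in its place. Suppose that $\kappa_\Sigma\kappa_B\le\eta/32$, as is always the case under the hypotheses of Theorem 2. The coefficient of $d^2L$ then becomes a constant multiple of $\eta^{-4}\kappa_\Sigma^2\kappa_\Gamma^2$, whereas $C_3$ is at least of order $\eta^{-4}\kappa_\Sigma^6\kappa_\Gamma^4$. By (B.3) below, the ratio $(\kappa_\Sigma^2\kappa_\Gamma)^2$ is at least $(\lambda_{j1}/\lambda_{jM})^4$, which has order $M^{4\beta}$ under QGJ's eigenvalue decay.

Second, the support recovery argument is deterministic. It applies to any covariance estimate that is accurate block by block, and for $M=1$ it applies to the ordinary graphical lasso. It does not relax the irrepresentable condition or the quadratic dependence on $d$.

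## A Remarks on the Regularity Conditions

**Remark on Condition 1.** QGJ's Condition 2 assumes, uniformly in $j$, that $\lambda_{jk}\asymp k^{-\beta}$ for $k\le M$ and that the remaining eigenvalues sum to $O(n^{\alpha(1-\beta)})$. As $\beta>1$, the traces are bounded. It also assumes that $\lambda_{jk}$ divided by the $k$th eigengap is $O(k)$, which gives our bound on the gaps. Their hypotheses, which include $M=c_1n^\alpha$, therefore imply Condition 1.

**Remark on the tuning parameter.** Formula (5) is the value derived in QGJ's proof, from their Theorem 3 and equation (C.9). The manuscript statement of their Theorem 2 has the factor $n^{2\alpha(2+\beta)-1}$ outside the square root, which is a misprint. For $\alpha=0$ and fixed $p$ it would give $\gamma_n\asymp n^{-1}$, below the $n^{-1/2}$ scale of the sampling error.

**Remark on (6).** QGJ leave the positivity of the denominators in $C_3$ implicit. It is required in Step 2 of their Section C.5, where positive multiples of these expressions bound a positive radius from above. The definition of $\Theta^*_{\min}$ likewise presupposes $E\ne\emptyset$, so that $d\ge1$. Our proof also covers the empty graph if (6) is read with $d=1$ and $\Theta^*_{\min}=\infty$.

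## B Proofs of Technical Details

### B.1 Proof of Theorem 1

**(a) Covariance kernels.** We first show that

$$P\big(\|\widehat K_{jl}-K_{jl}\|_{\mathcal S}\ge\lambda_0u\big)\le3e^{-nu^2/8},\qquad 0<u\le1.\tag{B.1}$$

For $k,m$ with $\lambda_{jk}\lambda_{lm}>0$, standardize the scores $\langle g_{ij},\phi_{jk}\rangle$ and $\langle g_{il},\phi_{lm}\rangle$ to have population variance one. Let $\rho$ be their covariance, $\widehat\rho$ their sample covariance and $\zeta_{km}=n(\widehat\rho-\rho)$. The sum and the difference of the two standardized scores are independent, so

$$\zeta_{km}\overset{d}{=}\tfrac12(1+\rho)Q-\tfrac12(1-\rho)Q'-\rho,$$

where $Q,Q'$ are independent centred $\chi^2_{n-1}$ variables. For $|s|\le1/4$ we have $\mathbb Ee^{sQ}=\{e^{-s}(1-2s)^{-1/2}\}^{n-1}\le e^{2ns^2}$. Hence $\mathbb E\cosh(t\zeta_{km})\le e^{t+2nt^2}$ for $0<t\le1/4$.

By Parseval's identity,

$$\big(n\|\widehat K_{jl}-K_{jl}\|_{\mathcal S}/\lambda_0\big)^2=\sum_{k,m}\frac{\lambda_{jk}\lambda_{lm}}{\lambda_0^2}\,\zeta_{km}^2,$$

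and the weights sum to at most one. The function $y\mapsto\cosh(t\sqrt y)$ is convex on $[0,\infty)$, since its power series has positive coefficients. Jensen's inequality, with any remaining weight placed at zero, gives

$$\mathbb E\cosh\big(tn\|\widehat K_{jl}-K_{jl}\|_{\mathcal S}/\lambda_0\big)\le e^{t+2nt^2}.$$

By Markov's inequality the probability in (B.1) is at most $2e^{t+2nt^2-ntu}$. Taking $t=u/4$ proves (B.1).

**(b) Estimated scores.** Let $\varepsilon$ be the largest of the Hilbert–Schmidt errors of $\widehat K_{jj}$, $\widehat K_{ll}$ and $\widehat K_{jl}$. The min-max principle gives $|\widehat\lambda_{jk}-\lambda_{jk}|\le\varepsilon$, so

$$\|(K_{jj}-\lambda_{jk})\widehat\phi_{jk}\|=\|(K_{jj}-\widehat K_{jj})\widehat\phi_{jk}+(\widehat\lambda_{jk}-\lambda_{jk})\widehat\phi_{jk}\|\le2\varepsilon.$$

By the gap condition, the component of $\widehat\phi_{jk}$ orthogonal to $\phi_{jk}$ has norm at most $2\varepsilon M^{1+\beta}/c_0$. With $c=\langle\widehat\phi_{jk},\phi_{jk}\rangle\in[0,1]$, it follows that

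$$\|\widehat\phi_{jk}-\phi_{jk}\|=\sqrt{2(1-c)}\le\sqrt{2(1-c^2)}\le3\varepsilon M^{1+\beta}/c_0.$$

The same bound holds for $\widehat\phi_{lm}$. By the Cauchy–Schwarz inequality, $K_{jl}$ has operator norm at most $\lambda_0$. In (2), replace first the kernel and then each eigenfunction by its population version. This gives

$$|\widehat\sigma_{jlkm}-\sigma^*_{jlkm}|\le\varepsilon+6\lambda_0\varepsilon M^{1+\beta}/c_0\le An^{\alpha(1+\beta)}\varepsilon/\lambda_0.$$

Applying (B.1) to the three kernels with $u=x/(An^{\alpha(1+\beta)})\le1$ yields (4). ∎

### B.2 Proof of Theorem 2

#### B.2.1 General Error Bound

The core of the argument is the following deterministic result, proved in Section B.3.

**Theorem 3** *Assume Condition 2, and suppose that*

$$\|\mathbf S-\boldsymbol\Sigma^*\|_{\max}\le\frac{\eta\gamma_n}{16},\qquad \kappa_\Sigma^2\|\mathbf B^*\|_{\max}\le\frac{\eta\gamma_n}{16},\qquad \kappa_\Sigma\{\kappa_B+(d+1)\kappa_\Gamma\gamma_n\}\le\frac{\eta}{16}.\tag{B.2}$$

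*Then any solution of (3) satisfies $\widehat{\boldsymbol\Theta}_{S^c}=\mathbf 0$ and $\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*_S\|_{\max}\le2\kappa_\Gamma\gamma_n$.*

#### B.2.2 Model Selection Consistency

For $k\le M$, the number $\lambda_{jk}$ is a diagonal entry of $\boldsymbol\Sigma^*$, and $\lambda_{jk}^2$ is a diagonal entry of $\boldsymbol\Gamma^*_{SS}$. Every positive definite matrix $\mathbf H$ satisfies $(\mathbf H^{-1})_{ii}\ge1/H_{ii}$. Therefore

$$\kappa_\Sigma\ge\lambda_{jk},\qquad\kappa_\Gamma\ge\lambda_{jk}^{-2},\qquad\kappa_\Sigma^2\kappa_\Gamma\ge1.\tag{B.3}$$

Put $\delta=\eta\gamma_n/16$. Substituting (5) into (6) gives

$$6c_\eta\delta\,d\,\frac{\kappa_\Sigma^3\kappa_\Gamma^2c_\eta}{1-3\kappa_B\kappa_\Sigma^3\kappa_\Gamma c_\eta}<1,\qquad 2c_\eta\delta\,\kappa_\Gamma<\Theta^*_{\min}.$$

Since $c_\eta\delta\ge\gamma_n$, these imply

$$3c_\eta(\kappa_\Sigma^2\kappa_\Gamma)\,\kappa_\Sigma(\kappa_B+2d\kappa_\Gamma\gamma_n)<1,\qquad 2\kappa_\Gamma\gamma_n<\Theta^*_{\min}.$$

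Now (7) follows from (B.3), $c_\eta\ge16/\eta$ and $2d\ge d+1$. In turn, (7) and (B.3) give $\delta<\gamma_n<(\kappa_\Sigma\kappa_\Gamma)^{-1}\le\lambda_{jM}\le\lambda_0$ for every $j$.

We may thus apply (4) with $x=\delta/M$, where its right side equals $C_2e^{-L}=(Mp)^{-\tau}$. A union bound over the $(Mp)^2$ entries shows that $\|\mathbf S-\boldsymbol\Sigma^*\|_{\max}\le\delta$ with probability at least $1-(Mp)^{2-\tau}$.

On this event every $\mathbf S_{jj}$ is positive definite, because $\boldsymbol\Sigma^*_{jj}$ has smallest eigenvalue $\lambda_{jM}>\delta$. Hence (3) has a unique solution, by Lemma 1 in Section B.4. All of (B.2) holds, so Theorem 3 gives $\widehat E\subseteq E$. It also gives $\|\widehat{\boldsymbol\Theta}_{jl}\|_F\ge\Theta^*_{\min}-2\kappa_\Gamma\gamma_n>0$ for $(j,l)\in E$. Thus $\widehat E=E$. ∎

### B.3 Proof of Theorem 3

Write $\gamma=\gamma_n$ and $\langle\mathbf X,\mathbf Y\rangle=\operatorname{trace}(\mathbf X^T\mathbf Y)$. Multiplying block by block shows that

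$$\|\mathbf X\mathbf Y\|_{\max}\le\|\mathbf X\|_\infty\|\mathbf Y\|_{\max},\qquad\|\mathbf X\mathbf Y\|_{\max}\le\|\mathbf X\|_{\max}\|\mathbf Y^T\|_\infty.$$

**Step 1. An exact linear equation.** Let $\widehat{\boldsymbol\Sigma}=\widehat{\boldsymbol\Theta}^{-1}$. The first order condition for (3) is $\widehat{\boldsymbol\Sigma}=\mathbf S+\gamma\mathbf Z$, where $\mathbf Z$ is a subgradient of $\sum_{j\ne l}\|\boldsymbol\Theta_{jl}\|_F$ at $\widehat{\boldsymbol\Theta}$. In particular,

$$\|\mathbf Z\|_{\max}\le1,\qquad\langle\widehat{\boldsymbol\Theta}_{jl},\mathbf Z_{jl}\rangle=\|\widehat{\boldsymbol\Theta}_{jl}\|_F\quad(j\ne l).\tag{B.4}$$

Hence $\mathbf U=\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*$ satisfies $\|\mathbf U\|_{\max}\le2\gamma$. Let $\boldsymbol\Delta=\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*_S=\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*+\mathbf B^*$. By (1),

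$$\boldsymbol\Sigma^*\boldsymbol\Delta\widehat{\boldsymbol\Sigma}=\mathbf N-\gamma\mathbf Z,\qquad \mathbf N=(\boldsymbol\Sigma^*-\mathbf S)+\boldsymbol\Sigma^*\mathbf B^*\boldsymbol\Sigma^*+\boldsymbol\Sigma^*\mathbf B^*\mathbf U.\tag{B.5}$$

By (B.2), $\|\mathbf N\|_{\max}\le\eta\gamma/16+\eta\gamma/16+2\gamma\kappa_\Sigma\kappa_B\le\eta\gamma/4$.

**Step 2. Projection onto the true support.** For every nonzero matrix $\mathbf X$, symmetric or not,

$$\langle\mathbf X,\boldsymbol\Sigma^*\mathbf X\widehat{\boldsymbol\Sigma}\rangle=\|(\boldsymbol\Sigma^*)^{1/2}\mathbf X\widehat{\boldsymbol\Sigma}^{1/2}\|_F^2>0.\tag{B.6}$$

So $\langle\mathbf X,\boldsymbol\Sigma^*\mathbf Y\widehat{\boldsymbol\Sigma}\rangle$ is an inner product. Let $\mathbf D$ be the orthogonal projection of $\boldsymbol\Delta$, in this inner product, onto the space of all matrices supported on $S$. That is,

$$\mathbf D=\mathbf D_S,\qquad\{\boldsymbol\Sigma^*(\boldsymbol\Delta-\mathbf D)\widehat{\boldsymbol\Sigma}\}_S=\mathbf 0.$$

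Put $\mathbf G=\boldsymbol\Sigma^*\mathbf D\boldsymbol\Sigma^*$ and $\mathbf R=\mathbf N-\boldsymbol\Sigma^*\mathbf D\mathbf U$. Then (B.5) gives

$$\boldsymbol\Sigma^*(\boldsymbol\Delta-\mathbf D)\widehat{\boldsymbol\Sigma}=\mathbf R-\mathbf G-\gamma\mathbf Z,\tag{B.7}$$

and both sides vanish on $S$.

Let $x=\|\mathbf G_S\|_{\max}$. In vectorized form, $\mathbf D_S=(\boldsymbol\Gamma^*_{SS})^{-1}\mathbf G_S$ and $\mathbf G_{S^c}=\boldsymbol\Gamma^*_{S^cS}(\boldsymbol\Gamma^*_{SS})^{-1}\mathbf G_S$. Therefore

$$\|\mathbf D\|_{\max}\le\kappa_\Gamma x,\qquad\|\mathbf G_{S^c}\|_{\max}\le(1-\eta)x.$$

Each block row of $\mathbf D$ has at most $d+1$ nonzero blocks, so by (B.2),

$$\|\mathbf R\|_{\max}\le\frac{\eta\gamma}4+\kappa_\Sigma(d+1)\kappa_\Gamma x\cdot2\gamma\le\frac{\eta\gamma}4+\frac{\eta x}8.$$

Because (B.7) vanishes on $S$, we also have $x\le\gamma+\|\mathbf R\|_{\max}$. These two inequalities give $x\le2\gamma$, hence $\|\mathbf R\|_{\max}\le\eta\gamma/2$, and hence $x\le(1+\eta/2)\gamma$. Consequently

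$$\|\mathbf D\|_{\max}\le2\kappa_\Gamma\gamma,\qquad\|(\mathbf R-\mathbf G)_{S^c}\|_{\max}\le\frac{\eta\gamma}2+(1-\eta)\Big(1+\frac\eta2\Big)\gamma\le\gamma.\tag{B.8}$$

**Step 3. The error equals its projection.** Pair (B.7) with $\boldsymbol\Delta-\mathbf D$. Only the blocks in $S^c$ contribute, and on these $\boldsymbol\Delta-\mathbf D$ agrees with $\widehat{\boldsymbol\Theta}$. By (B.4) and (B.8),

$$\big\langle\boldsymbol\Delta-\mathbf D,\ \boldsymbol\Sigma^*(\boldsymbol\Delta-\mathbf D)\widehat{\boldsymbol\Sigma}\big\rangle=\sum_{(j,l)\in S^c}\Big\{\big\langle\widehat{\boldsymbol\Theta}_{jl},(\mathbf R-\mathbf G)_{jl}\big\rangle-\gamma\|\widehat{\boldsymbol\Theta}_{jl}\|_F\Big\}\le0.$$

By (B.6), $\boldsymbol\Delta=\mathbf D$. Thus $\widehat{\boldsymbol\Theta}=\boldsymbol\Theta^*_S+\mathbf D$ is supported on $S$, and (B.8) gives the error bound. ∎

### B.4 Lemma 1 and its Proof

For completeness we verify that the estimator exists, by the standard device of shrinking $\mathbf S$ towards its diagonal (see Duchi et al., 2008).

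**Lemma 1** *If $\gamma_n>0$, $\mathbf S\succeq0$ and every $\mathbf S_{jj}\succ0$, then (3) has a unique solution.*

**Proof.** Choose $t\in(0,1)$ with $t\|\mathbf S\|_{\max}\le\gamma_n$. The matrix $\mathbf S'=(1-t)\mathbf S+t\operatorname{diag}(\mathbf S_{11},\dots,\mathbf S_{pp})$ has smallest eigenvalue $\mu>0$. By the Cauchy–Schwarz inequality on each off-diagonal block, the criterion in (3) is at most

$$\log\det\boldsymbol\Theta-\operatorname{trace}(\mathbf S'\boldsymbol\Theta)\le\sum_i(\log\theta_i-\mu\theta_i),$$

where the $\theta_i$ are the eigenvalues of $\boldsymbol\Theta$. The right side tends to $-\infty$ if any eigenvalue tends to $0$ or $\infty$, so the maximum is attained. Strict concavity gives uniqueness. ∎
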